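# A Sharp Threshold for Pre-whitening in Multivariate Functional Regression with Autocorrelated Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pointwise estimation in a regression with a functional covariate, a response in $\mathbb R^d$ and stationary errors. Dabo-Niang, Guillas and Ternynck showed that pre-whitening reduces the asymptotic covariance of the kernel estimator, under conditions that exclude rapidly decaying small ball probabilities $\phi(h)$. We determine when a reduction is possible and how large it can be. Let the errors be Gaussian, with spectral density bounded above and below. Let the covariates be weakly dependent, with unknown law on a compact convex set, and let $\varepsilon_T$ be the least diameter at which $T$ sets cover this set, $T$ being the sample size. Let $\beta,\gamma\le1$ be the Hölder exponents of the regression function and of the serial dependence of the covariates. Consider the estimators that keep the centring and rate of the kernel estimator and are asymptotically normal uniformly over the model. If $T\phi(h)\varepsilon_T^{2(\beta+\gamma)}\to0$, their least covariance is that of the two-sided interpolation error of the noise. Otherwise none of them improves on working independence, even if the error law is known. The central limit theorem for our estimator needs neither Gaussian errors nor compactness, and it covers autoregressive Brownian curves.

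*Keywords:* Autoregressive process, Efficiency bound, Functional data, Kernel regression, Metric entropy, Pre-whitening

## 1. Introduction

Curves recorded in sequence often serve as explanatory variables, and kernel smoothing is a standard way to regress on them (Ferraty and Vieu, 2006). Masry (2005) proved asymptotic normality of the kernel estimator for mixing functional data. Later limit theory includes Hong and Linton (2020) and Schafgans and Zinde-Walsh (2026). We consider the model
$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T,\tag{1}$$
where $X_t$ lies in a semi-metric space, $Y_t\in\mathbb R^d$, and the stationary errors are independent of the covariates. The ordinary, or working independence, estimator has an asymptotic covariance proportional to $\operatorname{Var}(u_t)$.

For Euclidean covariates and scalar responses, Xiao et al. (2003) replaced this factor by the innovation variance through pre-whitening. Combining several lags reduces it further, to the interpolation variance (Xiao et al., 2003; Linton and Mammen, 2008). Geller and Neumann (2018) filter with both past and future residuals, and Wang (2003) obtained a related gain for clustered data. For non-Gaussian errors, nonlinear filters and likelihood scores offer other gains (Su and Ullah, 2006; Linton and Xiao, 2007), which we do not pursue. These works give sufficient conditions for an improvement.

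Dabo-Niang et al. (2016) brought pre-whitening to model (1). Their main theorem gives asymptotic normality with the conditional covariance of the filtered response, that is, the innovation covariance $\Sigma_e$. For a $\beta$-Hölder function $m$, their pilot bandwidth must satisfy $Th_0^{2\beta}\to0$ and $T^{1/2}\phi(h_0)/\log T\to\infty$. This forces $\phi(h_0)/h_0^\beta\to\infty$. When $\beta\le1$, it therefore excludes Brownian curves, and even a real covariate with a bounded density.

We improve that theorem in two ways. First, we replace $\Sigma_e$ by the smaller interpolation covariance $\Sigma_*$, under conditions that infinite-dimensional covariates can meet. Second, we prove a converse. For Gaussian errors and a class of mixing covariates on a compact convex set, the least uniformly attainable covariance, at the centring of the kernel estimator, is either $\Sigma_*$ or $\operatorname{Var}(u_t)$. One explicit quantity decides which, with no gap between the two cases. To our knowledge, no necessary and sufficient condition of this kind was available, even for Euclidean covariates.

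The two-sided filter and, for $d=1$, the value $\Sigma_*$ come from the work cited above. Our treatment of the pilot step is related to the bias analysis of matching estimators (Abadie and Imbens, 2006). The sum of two smoothness exponents, and the use of correlated random signs in a lower bound, go back to Robins and Ritov (1997) and Robins et al. (2009). What is specific here is a stationary covariate process that imitates the whole autocovariance sequence of the errors, and a comparison of experiments precise enough to give the exact constant.

Section 2 presents the estimator, the assumptions and the theorems. Section 3 works out examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Assumptions and main results

Let $(\mathcal C,\rho)$ be a separable semi-metric space, so that $\rho$ is symmetric and satisfies the triangle inequality. Truncating $\rho$ if necessary, we take $\rho\le1$. The Euclidean norm is $|\cdot|$, and a prime denotes transposition. The $X_t$ have a common law $\mu$.

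Fix $x\in\mathcal C$. For a kernel $K$ and a bandwidth $h=h_T$, let $B=B(x,h)$ be the closed ball, and put
$$\phi=\mu(B),\qquad n=T\phi,\qquad K_t=K\Big(\frac{\rho(x,X_t)}{h}\Big).$$
The working independence estimator, its centring and its normalization are
$$\widehat m(x)=\frac{\sum_{t=1}^TK_tY_t}{\sum_{t=1}^TK_t},\qquad m_h(x)=\frac{\mathbb E[K_1m(X_1)]}{\mathbb EK_1},\qquad \nu=\frac{T(\mathbb EK_1)^2}{\mathbb EK_1^2}.$$

Write $\Gamma(k)=\mathbb E u_ku_0'=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}F(\omega)\,d\omega$, and define
$$\Sigma_*=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)^{-1}d\omega\Big)^{-1}.$$
If $u_t=\sum_{k\ge1}\Pi_ku_{t-k}+e_t$, with innovation covariance $\Sigma_e$, Parseval's identity gives
$$\Sigma_*=\Big(\Sigma_e^{-1}+\sum_{k\ge1}\Pi_k'\Sigma_e^{-1}\Pi_k\Big)^{-1}\preceq\Sigma_e\preceq\Gamma(0).$$
In particular $\Sigma_*\ne\Sigma_e$ unless the errors are uncorrelated.

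Our estimator uses a number of lags $q\ge1$ and a nonrandom Borel partition $C_1,\dots,C_N$ of $\mathcal C\setminus B$. Both may depend on $T$.

1. If $X_t\in C_j$, let $\widehat u_t$ be $Y_t$ minus the average of the responses whose covariate lies in $C_j$. Set $\widehat u_t=0$ if $X_t\in B$ or $t\notin\{1,\dots,T\}$.
2. Stack $\widehat U_t=(\widehat u_{t+k})_{0<|k|\le q}$. Put $\widehat G=T^{-1}\sum_{t=1}^T\widehat U_t\widehat U_t'$, $\widehat H=T^{-1}\sum_{t=1}^T\widehat u_t\widehat U_t'$ and $\widehat A=\widehat H\widehat G^{+}$, where $+$ denotes the Moore–Penrose inverse.
3. Define
$$\widetilde m(x)=\frac{\sum_{t=1}^TK_t(Y_t-\widehat A\widehat U_t)}{\sum_{t=1}^TK_t},\qquad \widehat\Sigma=\frac1T\sum_{t=1}^T\widehat u_t\widehat u_t'-\widehat A\widehat H'.$$

In the assumptions below, $L>1$, $c_K>0$, the exponents, the kernel, the sequence $\alpha$ and the error law are fixed. The function $m$ and the law of the covariates may change with $T$.

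**A1** *(Errors)* The process $(u_t)_{t\in\mathbb Z}$ is centred, strictly stationary, ergodic and independent of the covariates. The eigenvalues of $F$ are bounded away from $0$ and $\infty$.

**A2** *(Smoothness)* For some $\beta>0$, $|m(y)-m(z)|\le L\rho(y,z)^\beta$ for all $y,z$.

**A3** *(Kernel and bandwidth)* The measurable function $K:[0,\infty)\to[0,1]$ vanishes outside $[0,1]$, and $\mathbb EK_1\ge c_K\phi$. Moreover $h\to0$, $\phi\to0$ and $n\to\infty$.

**A4** *(Mixing)* For some $\zeta\in(0,1]$ and all $i\ne t$,
$$\mathbb P(X_i\in B\mid X_t)\le\bar\phi:=L\phi^\zeta\quad\text{a.s.}$$
The strong mixing coefficients of $(X_t)$ are bounded by a positive nonincreasing sequence $\alpha(l)=o(l^{-1-1/\zeta})$. If $\zeta<1$, we also require $\operatorname{Var}\sum_{t\in I}\mathbf 1\{X_t\in E\}\le L|I|\mu(E)$ for all time intervals $I$ and Borel sets $E$.

**A5** *(Smoothness of the serial dependence)* One of the following holds.

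- $\gamma=0$, which imposes nothing.
- $0<\gamma\le1$, and the law of each $X_t$ given the other $T-1$ covariates has a $\mu$-density $g_t$ with $g_t(y)\ge(1-L\rho(y,z)^\gamma)g_t(z)$ for all $y,z$.
- $\gamma=\infty$, and the $X_t$ are independent.

**Remark 1.**

- Under A3, $c_K^2\phi\le\mathbb EK_1^2\le\phi$ and $c_K^2n\le\nu\le n$. No factorization of the small ball probability is needed.
- The first part of A4 holds with $\zeta=1$ if the pairs $(X_i,X_t)$ have densities bounded by $L$ with respect to $\mu\otimes\mu$. The variance condition holds, for a suitable $L$, if the maximal correlation coefficients are summable.
- A stationary Markov chain satisfies A5, for a suitable $L$, if the logarithm of its transition density with respect to $\mu$ is uniformly $\gamma$-Hölder in each argument.

Let $\Delta(y)$ be the diameter of the cell containing $y$, with $\Delta=0$ on $B$. Put
$$D(\theta)=\mathbb E\Delta(X_1)^\theta+\max_{i\ne t}\mathbb E[\Delta(X_t)^\theta\mid X_i\in B],\qquad D(\infty)=0,$$
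$$\delta=\bar\phi^{1/2}+(N\bar\phi/n)^{1/4}+D(2\beta)^{1/2}+n^{1/2}D(\beta+\gamma),$$
$$\delta_u=\max_{|k|,|l|\le q}\mathbb E\Big\|\frac1T\sum_{t=1}^Tu_{t+k}u_{t+l}'-\Gamma(k-l)\Big\|.$$
Call $q$ *admissible* if $q^3(\delta+\delta_u)\to0$ and either $q\to\infty$ or the errors form a vector autoregression of fixed order at most $q$. For fixed $q$, the ergodic theorem gives $\delta_u\to0$. Hence, when $\delta\to0$, every $q$ that diverges slowly enough is admissible.

**Theorem 1.** *Under A1–A4, $\sqrt\nu\,(\widehat m(x)-m_h(x))\xrightarrow{d}\mathcal N_d(0,\Gamma(0))$. If in addition A5 holds, $\delta\to0$ and $q$ is admissible, then*
$$\sqrt\nu\,\big(\widetilde m(x)-m_h(x)\big)\xrightarrow{d}\mathcal N_d(0,\Sigma_*),\qquad \widehat\Sigma\xrightarrow{P}\Sigma_*.$$
*In both limits $\nu$ may be replaced by $(\sum K_t)^2/\sum K_t^2$. If $nh^{2\beta}\to0$, then $m_h(x)$ may be replaced by $m(x)$.*

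**Corollary 1.** *Assume A1–A5 with $\zeta=1$. A partition with $\delta\to0$ exists in each of the following cases.*

*(a) The covariates are independent ($\gamma=\infty$) and $\mu$ does not depend on $T$.*

*(b) For some fixed $c>0$, $\mu(B(y,h))\ge c\phi$ for all $y$ in the support of $\mu$, and $nh^{2(\beta+\gamma)}\to0$.*

Thus independent curves allow every bandwidth in A3. For dependent curves a restriction can be unavoidable, and we now identify it. Let $\varepsilon_N$ be the infimum of the numbers $\varepsilon$ such that $N$ sets of diameter at most $\varepsilon$ cover $\mathcal C$.

**A6** *(Geometry)* We have $0<\varepsilon_N\to0$, and there is $r_0>0$ with the following property. For each integer $M\ge1$ there is $c_M>0$ such that, for all large $N$, the set $\mathcal C\setminus B(x,r_0)$ contains $MN$ points at mutual distances at least $c_M\varepsilon_N$.

Every compact convex subset of a normed space that has more than one point satisfies A6 (Section 5.4).

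Fix $\beta\in(0,1]$, $\gamma\in[0,1]$, a kernel with $K(0)\ge c_K$, and sequences $h_T\to0$ and $\phi_T\to0$ with $T\phi_T\to\infty$. Let $\mathcal P_T$ consist of all functions $m$ and strictly stationary covariate laws that satisfy A2–A5 with $\zeta=1$ and $\mu(B)=\phi_T$. Call a matrix $V$ *attainable* if some sequence of estimators $\check m$ satisfies
$$\sqrt\nu\,(\check m-m_h(x))\xrightarrow{d}\mathcal N_d(0,V)$$
along every sequence of models taken from $\mathcal P_T$. The estimators may depend on the error law. Set
$$R_T=T\phi_T\,\varepsilon_T^{2(\beta+\gamma)}.$$

**Theorem 2.** *Assume A1 and A6, and let the errors be Gaussian.*

*(i) If $R_T\to0$, then $\widetilde m(x)$, with a suitable partition and $q$, attains $\Sigma_*$. Every attainable $V$ satisfies $V\succeq\Sigma_*$.*

*(ii) If $R_T\not\to0$, then every attainable $V$ satisfies $V\succeq\Gamma(0)$. The estimator $\widehat m(x)$ attains $\Gamma(0)$.*

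*(iii) If $R_T\to\infty$, then for every sequence of estimators, every $z\in\mathbb R^d\setminus\{0\}$ and every $y>0$,*
$$\limsup_{T\to\infty}\ \inf_{\mathcal P_T}\ \mathbb P\big(\sqrt\nu\,|z'(\check m-m_h(x))|\le y\big)\le\mathbb P\big(|\mathcal N(0,z'\Gamma(0)z)|\le y\big).$$

*The two attainability statements also hold for non-Gaussian errors.*

The threshold can persist when the marginal law of the covariates is known, as the next theorem shows.

**Theorem 3.** *Assume A1 with Gaussian errors. In each case below, restrict $\mathcal P_T$ to the stated marginal law $\mu$, with $\phi_T=\mu(B)$ and $c_K$ small enough for A3. Then $\Sigma_*$ is attainable if $R_T\to0$, and parts (ii) and (iii) of Theorem 2 remain true.*

*(a) $\mathcal C=[0,1]^p$ with the maximum norm, $\mu$ is uniform, and $K$ is Lipschitz on $[0,\infty)$.*

*(b) $\mathcal C$ is the set of curves $\sum_{i\ge1}i^{-s}b_if_i$, $b_i\in\{0,1\}$, with the supremum norm. Here $s>0$, and the $f_i$ are continuous functions of norm one with disjoint supports. Under $\mu$ the $b_i$ are independent fair bits, and $K=\mathbf 1_{[0,1]}$.*

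**Remark 2.** A comparison of covariances requires a common centring, since a constant estimator has zero variance. The threshold arises as follows. Pre-whitening uses the responses observed just before and after the visits to $B$, so the average of $m$ over the corresponding covariates must be known to accuracy $o(n^{-1/2})$. Variations of $m$ and of the serial dependence at scales below $\varepsilon_T$ cannot be learned from the sample. Their interaction can move that average by an amount of order $\varepsilon_T^{\beta+\gamma}$.

## 3. Illustrations

### 3.1. Size of the gain and position of the threshold

For scalar AR(1) errors with coefficient $a$, one has $\Sigma_e/\Gamma(0)=1-a^2$ and $\Sigma_*/\Gamma(0)=(1-a^2)/(1+a^2)$.

*Table 1: Asymptotic variance relative to working independence*

| $a$ | 0.25 | 0.50 | 0.80 | 0.90 |
|---|---|---|---|---|
| One-sided filter | 0.938 | 0.750 | 0.360 | 0.190 |
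| $\widetilde m(x)$ | 0.882 | 0.600 | 0.220 | 0.105 |

On $[0,1]^p$ with $\phi\asymp h^p$, we have $R_T\asymp h^pT^{1-2(\beta+\gamma)/p}$. In the setting of Theorem 2, the full gain is therefore available at every bandwidth exactly when $\beta+\gamma\ge p/2$. It is available in every dimension at the usual bandwidth $h\asymp T^{-1/(2\beta+p)}$.

For a Hölder ball of curves of smoothness $s$ on $[0,1]$, with the supremum norm, $\varepsilon_T\asymp(\log T)^{-s}$ (Kolmogorov and Tikhomirov, 1961). The same order holds in Theorem 3(b). The condition for a gain becomes
$$T\phi=o\big((\log T)^{2s(\beta+\gamma)}\big).$$
In Theorem 3(b), $h=(k+1)^{-s}$ gives $\phi=2^{-k}$. The usual risk bound $h^{2\beta}+1/n$ is then minimized when $n\asymp(\log T)^{2s\beta+1}$. At that bandwidth the gain is attainable if and only if $\gamma>1/(2s)$.

### 3.2. Autoregressive Brownian curves

Let $X_t=aX_{t-1}+\sqrt{1-a^2}\,W_t$ be stationary, where $|a|<1$ and the $W_t$ are independent Brownian motions on $[0,1]$. Use the supremum norm and a kernel bounded away from zero on $[0,1]$. Let $x$ lie in the Cameron–Martin space. We claim that under A1–A2, and for suitable tuning,
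$$h\to0,\quad n\to\infty,\quad nh^{2\beta}\to0\quad\Longrightarrow\quad\sqrt\nu\,(\widetilde m(x)-m(x))\xrightarrow{d}\mathcal N_d(0,\Sigma_*).$$
These are the usual undersmoothing conditions for the unfiltered estimator. For the Gaussian inequalities and entropy bound used below, see Li and Shao (2001).

We have $\log\phi\sim-\pi^2/(8h^2)$. By reversibility and Anderson's inequality,
$$\mathbb P(X_i\in B\mid X_t)\le\mathbb P\big(\sqrt{1-a^2}\,\|W_1\|\le h\big)\le\phi^\zeta$$
for any fixed $\zeta\in(0,1-a^2)$ and small $h$. The maximal correlation at lag $l$ is $|a|^l$. Thus A4 holds, and we take $\gamma=0$.

Let $\mathbb H_1$ be the Cameron–Martin unit ball. Borell's inequality states that $W_1$ lies within distance $r$ of $M\mathbb H_1$ with probability at least $\Phi(\Phi^{-1}(\mathbb P(\|W_1\|\le r))+M)$, where $\Phi$ is the standard normal distribution function. Also, $M\mathbb H_1$ is covered by $\exp(CM/r)$ balls of radius $r$. Take $M=3\sqrt{\log T}$ and $r=C_0/\sqrt{\log T}$ with $C_0$ large. This gives at most $T^{\zeta/2}$ cells of diameter at most $4r$, and one remaining cell of mass at most $T^{-2}$.

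Since $\phi\ge1/T$ eventually, $N\bar\phi/n=O(T^{-\zeta/2})$ and $D(\theta)=O((\log T)^{-\theta/2})$. Finally $n\to\infty$ forces $h^2\ge c/\log T$, so $nh^{2\beta}\to0$ gives $\delta\to0$. Theorem 1 proves the claim.

### 3.3. The earlier hypotheses

Consider hypotheses H1–H5 of Dabo-Niang et al. (2016), for identically distributed curves and strictly stationary errors with summable autoregressive coefficients. We read their small ball conditions as uniform over the support of $\mu$. They then say that $\mu(B(y,r))\asymp\varphi(r)$ for some function $\varphi$, and that the law $\Lambda$ of $(X_i,X_t)$ gives mass $O(\varphi(r)^2)$ to products of two such balls.

For a closed set $E\subset\mathcal C^2$ with closed $r$-neighbourhood $E^r$, Fubini's theorem yields $\varphi(r)^2\Lambda(E)\le C\varphi(r)^2\mu^{\otimes2}(E^r)$. Letting $r\to0$ gives $\Lambda\le C\mu^{\otimes2}$. Their mixing and moment conditions imply $\alpha(l)=o(l^{-2})$, ergodicity and summable error covariances. So A1–A5 hold with $\zeta=1$ and $\gamma=0$.

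The construction in Corollary 1(b), applied at radius $h_0$, gives $O(1/\varphi(h_0))=o(\sqrt T)$ cells of diameter at most $4h_0$ that cover the support. As $Th_0^{2\beta}\to0$, we get $\delta\to0$. Theorem 1 therefore applies, with $\Sigma_*$ in place of $\Sigma_e$.

## 4. Conclusion

For Gaussian errors and the class $\mathcal P_T$, pre-whitening gives either the full reduction to the interpolation covariance or no reduction. The outcome depends only on whether $T\phi\,\varepsilon_T^{2(\beta+\gamma)}$ tends to zero. Cell averages are an adequate pilot throughout the range where a gain is possible.

The lower bounds are uniform statements over $\mathcal P_T$, and they do not rule out a gain at a particular model. For Brownian covariates we have proved sufficiency only. The exact threshold for that marginal law, and a data-driven choice of the partition and of $q$, are not addressed here.

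## 5. Appendix: Proofs of Theorems

Constants $C$ do not depend on $T$, and inequalities are meant for large $T$. We use two standard facts (Bradley, 2007). First, real variables bounded by one and separated by a time gap $l$ have covariance at most $4\alpha(l)$ in absolute value. Second, for $k$ complex variables of modulus at most one, taken from successive blocks with gaps $l$, the expected product differs from the product of expectations by at most $16k\alpha(l)$.

The first fact extends to random vectors $V,\bar V$ of $\ell^1$-norm at most one:
$$\Big|\sum_j\operatorname{Cov}(V_j,\bar V_j)\Big|\le4\alpha(l).\tag{2}$$
To see this, apply it to $\sum_j\epsilon_jV_j$ and $\sum_j\epsilon_j\bar V_j$, and average over independent signs $\epsilon_j$.

### 5.1. Lemmas for Theorem 1

**Lemma 1.** *Assume A3–A4.*

*(a) We have $\sum_{l\ge1}\min(\phi\bar\phi,\alpha(l))=o(\phi)$. Uniformly over real numbers $a_t$ and measurable $f$ with $|f|\le\mathbf 1_B$,*
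$$\operatorname{Var}\sum_ta_tf(X_t)=\big(\mathbb Ef(X_1)^2+o(\phi)\big)\sum_ta_t^2.$$

*(b) Let $(y_t)$ be a fixed real, strictly stationary, ergodic and square integrable process, independent of the covariates. Then*
$$(T\mathbb EK_1^2)^{-1/2}\sum_{t=1}^T(K_t-\mathbb EK_1)y_t\xrightarrow{d}\mathcal N(0,\mathbb Ey_0^2).$$

*Proof.* (a) Fix $\eta>0$. The terms with $l\le\eta/\bar\phi$ add up to at most $\eta\phi$. The others add up to $o(\bar\phi^{1/\zeta})=o(\phi)$. The variance formula follows from $|\operatorname{Cov}(f(X_i),f(X_t))|\le4\min(\phi\bar\phi,\alpha(|i-t|))$ for $i\ne t$.

(b) By (a), truncating $y_t$ at a level $M$ changes the normalized sum by a term with second moment at most $C\,\mathbb Ey_0^2\mathbf 1\{|y_0|>M\}$. We may thus assume $|y_t|\le M$, and condition on a path with $T^{-1}\sum y_t^2\to\mathbb Ey_0^2$.

Divide time into alternating blocks of lengths
$$l_1=\lceil\eta_TT^{\zeta/(1+2\zeta)}\rceil,\qquad l_2=\lceil\eta_T^2T^{\zeta/(1+2\zeta)}\rceil.$$
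If $\eta_T\to0$ slowly enough, then $l_2/l_1\to0$ and $T\alpha(l_2)/l_1\to0$. The short blocks and the final incomplete block contain $o(T)$ indices, so they are negligible by (a). The second mixing fact, applied to characteristic functions, lets us treat the long block sums as independent. By (a), their normalized variances add up to $\mathbb Ey_0^2+o(1)$.

It remains to check Lindeberg's condition at a level $\eta\sqrt n$. A long block with $Z$ visits to $B$ has a sum bounded by $M(Z+l_1\phi)\le2Ml_1$. For those $T$ with $2Ml_1\le\eta\sqrt n$, the Lindeberg sum is zero. For the other $T$ we have $\phi\le Cl_1^2/T$, so
$$l_1\bar\phi\le Cl_1^{1+2\zeta}T^{-\zeta}\to0.$$
A block sum exceeding $\eta\sqrt n$ in modulus then has $Z\ge2$, and its square is at most $CZ(Z-1)$. As $\mathbb EZ(Z-1)\le l_1^2\phi\bar\phi$, the Lindeberg sum is at most $Cl_1\bar\phi\to0$. ∎

The next two lemmas use all the hypotheses of Theorem 1. Since $\delta\ge(N/T)^{1/4}$ and $q^3\delta\to0$, we have $q\bar\phi\to0$ and $q/T\le\delta^2$.

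Fix $k$ with $0<|k|\le q$. Let $T_j=\#\{t\le T:X_t\in C_j\}$, and put
$$V_{tj}=K_t\mathbf 1\{X_{t+k}\in C_j\},\qquad Z_j=\sum_tV_{tj},$$
where the sum runs over $t$ with $1\le t,t+k\le T$. Note that $Z_j\le T_j$. We set $0/0=0$.

**Lemma 2.** *Uniformly in $k$, $\ \mathbb E\sum_jZ_j^2/T_j\le Cn\delta^2$.*

*Proof.* Put $p_j=\mu(C_j)$ and $M=(n/(N\bar\phi))^{1/2}$, so that $1/M\le\delta^2$. By A4, $\mathbb EV_{tj}\le\bar\phi p_j$. Also $\sum_j\mathbb EV_{tj}\le\phi$.

The cells with $Tp_j<M$ contribute at most the sum of their $\mathbb EZ_j$, which is at most $\bar\phi NM=n/M$. From now on, sums are over the other cells.

For $i\neq t$ we have $\sum_j\operatorname{Cov}(V_{ij},V_{tj})\le\phi\bar\phi$. With (2) and Lemma 1(a), this gives
$$\sum_j\operatorname{Var}Z_j\le n+CT\big(q\phi\bar\phi+o(\phi)\big)\le Cn.$$
Hence the events $T_j\ge Tp_j/8$ contribute at most
$$8\sum_j\frac{\operatorname{Var}Z_j+(\mathbb EZ_j)^2}{Tp_j}\le \frac{Cn}M+8n\bar\phi.$$

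The complementary events contribute at most $\sum_{t,j}\mathbb EV_{tj}\mathbf 1\{T_j<Tp_j/8\}$. For each $t$, choose an interval $I\subset[1,T]$ with at least $T/4$ indices, at distance at least $T/8$ from both $t$ and $t+k$. Let $T_j^I$ count the visits to $C_j$ during $I$. The event $\mathcal D_j=\{T_j^I<Tp_j/8\}$ contains $\{T_j<Tp_j/8\}$, and
$$\mathbb P(\mathcal D_j)\le64\operatorname{Var}(T_j^I)/(Tp_j)^2.$$
If $\zeta<1$, this is at most $C/M$ by A4. If $\zeta=1$, we use instead $\mathbb EV_{tj}\le L\phi p_j$ and the bound $\sum_j\operatorname{Var}T_j^I\le CT$, which follows from (2). In both cases
$$\sum_j\mathbb EV_{tj}\,\mathbb P(\mathcal D_j)\le C\phi/M.$$
Finally, $|\operatorname{Cov}(V_{tj},\mathbf 1_{\mathcal D_j})|\le CT^{-2}$. Summing over $t$ and $j$ gives $Cn/M+CN/T$, and $N/T\le M^{-2}$. ∎

**Lemma 3.** *Uniformly in $k$,*
$$\mathbb E\sum_{t=1}^T|\widehat u_{t+k}-u_{t+k}|^2\le CT\delta^2\qquad(|k|\le q),\tag{3}$$
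$$\mathbb E\Big|\sum_{t=1}^TK_t(\widehat u_{t+k}-u_{t+k})\Big|\le C\sqrt n\,\delta\qquad(0<|k|\le q).\tag{4}$$

*Proof.* Since $F$ is bounded, real coefficients $a_i$ that depend only on the covariates satisfy
$$\mathbb E\Big|\sum_ia_iu_i\Big|^2\le C\,\mathbb E\sum_ia_i^2.\tag{5}$$
Let $\bar m_j$ and $\bar u_j$ be the sample averages of $m(X_i)$ and $u_i$ in cell $j$. If $1\le i\le T$ and $X_i\in C_j$, then $\widehat u_i-u_i=m(X_i)-\bar m_j-\bar u_j$. At all other indices, $\widehat u_i-u_i=-u_i$. By A2 and (5), the left side of (3) is at most $C(TD(2\beta)+N+n+q)\le CT\delta^2$.

In (4), the terms containing errors have total second moment at most
$$C\Big(\mathbb E\sum_jZ_j^2/T_j+n\bar\phi+q\phi\Big)\le Cn\delta^2,$$
by (5) and Lemma 2.

The terms containing $m$ add up to $\sum_{i=1}^Ta_im(X_i)$, where $a_i=K_{i-k}-Z_j/T_j$ if $X_i\in C_j$, and $a_i=0$ if $X_i\in B$. Here $K_t=0$ outside the sample. Summing over the indices in cell $j$,
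$$\sum a_i=0,\qquad\sum|a_i|\le2Z_j,\qquad\sum a_i^2\le Z_j.\tag{6}$$
By the first identity, we may replace $m$ by the function $m^\circ$ obtained by subtracting its $\mu$-average on each cell. We set $m^\circ=0$ on $B$ and on null cells. Then $|m^\circ|\le L\Delta^\beta$.

Let $\mathcal G_0$ be generated by all the $K_t$ and all the cell labels, counting $B$ as a cell. Let $\mathcal G_i=\mathcal G_0\vee\sigma(X_1,\dots,X_i)$. The $a_i$ and the $\Delta(X_i)$ are $\mathcal G_0$-measurable. We claim that
$$\big|\mathbb E[m^\circ(X_i)\mid\mathcal G_{i-1}]\big|\le L^2\Delta(X_i)^{\beta+\gamma},\tag{7}$$
where the right side is read as zero if $\gamma=\infty$.

The claim is immediate for $\gamma=0$ and $\gamma=\infty$. Otherwise, condition on the other $T-1$ covariates and on $X_i\in C_j$. As $K_i=0$ on this event, this conditioning is finer than $\mathcal G_{i-1}$. Average the inequality in A5 over $z\in C_j$. It shows that the conditional law of $X_i$ dominates $(1-L\Delta(X_i)^\gamma)_+\,\mu(\cdot\mid C_j)$. The function $m^\circ$ integrates to zero against this measure, and the remaining mass is at most $L\Delta(X_i)^\gamma$. This proves (7).

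Now split $\sum_ia_im^\circ(X_i)$ into its predictable part and its martingale part. Use (6), (7) and $\mathbb E\sum_jZ_j(\operatorname{diam}C_j)^\theta\le nD(\theta)$. The predictable part has $L^1$ norm at most $CnD(\beta+\gamma)$. The martingale part has $L^2$ norm at most $C(nD(2\beta))^{1/2}$. Both are at most $C\sqrt n\,\delta$. ∎

### 5.2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Lemma 1(a) gives
$$\frac{\sum K_t}{T\mathbb EK_1}\xrightarrow{P}1,\qquad\frac{\sum K_t^2}{T\mathbb EK_1^2}\xrightarrow{P}1,\qquad\sum_tK_t(m(X_t)-m_h(x))=O_P(h^\beta\sqrt n).\tag{8}$$
By (5), $\mathbb EK_1\sum_tu_t=O_P(\sqrt{n\phi})$. The limit for $\widehat m(x)$ follows from Lemma 1(b) and the Cramér–Wold device.

We next recall the classical interpolation formula. Write $F^{-1}(\omega)=\sum_kJ_ke^{-\mathrm ik\omega}$, so that $J_0=\Sigma_*^{-1}$. The series
$$\xi_t=\Sigma_*\sum_kJ_ku_{t-k}$$
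converges in $L^2$, and $\mathbb E\xi_tu_i'=\Sigma_*\mathbf 1\{i=t\}$. Hence $\xi_t$ is the residual of the linear projection of $u_t$ on $(u_i)_{i\ne t}$. It is stationary and ergodic, with covariance $\Sigma_*$.

Put $U_t=(u_{t+k})_{0<|k|\le q}$, $G=\mathbb EU_0U_0'$, $H=\mathbb Eu_0U_0'$, $A=HG^{-1}$ and $\xi_t^q=u_t-AU_t$. By A1, the operator norms of $G^{-1}$, $H$ and $A$ are bounded in $q$. If $q\to\infty$, then $\mathbb E|\xi_0^q-\xi_0|^2\to0$. For an autoregression of order at most $q$, $J_k=0$ when $|k|>q$, so $\xi^q=\xi$.

By (3) and the Cauchy–Schwarz inequality, each $d\times d$ block of $\widehat G-G$ and $\widehat H-H$ has expected norm at most $C(\delta+\delta_u)$. Therefore $\|\widehat G-G\|$, $\|\widehat H-H\|$ and $\|\widehat A-A\|$ are all $O_P(q^2(\delta+\delta_u))$. In particular,
$$\widehat\Sigma=\Gamma(0)-AH'+o_P(1)\xrightarrow{P}\Sigma_*.$$

Next,
$$\sum_tK_t(u_t-\widehat A\widehat U_t)=\sum_tK_t\xi_t^q-(\widehat A-A)\sum_tK_tU_t-\widehat A\sum_tK_t(\widehat U_t-U_t).$$
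By (5), the second term on the right is $O_P(q^{5/2}(\delta+\delta_u)\sqrt n)$. By (4), the third is $O_P(q\delta\sqrt n)$. Both are $o_P(\sqrt n)$. The first term equals
$$\sum_t(K_t-\mathbb EK_1)\xi_t+\sum_t(K_t-\mathbb EK_1)(\xi_t^q-\xi_t)+\mathbb EK_1\sum_t\xi_t^q.$$
By Lemma 1(a) and (5), the last two terms have second moments at most $Cn\mathbb E|\xi_0^q-\xi_0|^2$ and $Cnq\phi$. Both are $o(n)$.

Lemma 1(b), the Cramér–Wold device and (8) now give the limit for $\widetilde m(x)$. The final assertions follow from (8) and $|m_h(x)-m(x)|\le Lh^\beta$. ∎

*Proof of Corollary 1.* Here $N\bar\phi/n=LN/T$.

(a) Take a dense sequence $(z_i)$ and $M=\lfloor T^{1/4}\rfloor$. Classify each $y\notin B$ by its nearest point $z_i$ among $z_1,\dots,z_M$, breaking ties by index, and by $\lfloor M\rho(y,z_i)\rfloor$. Then $N=O(\sqrt T)$ and
$$\Delta(y)\le2\min_{i\le M}\rho(y,z_i)+2/M\to0.$$
Dominated convergence gives $D(2\beta)\to0$.

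(b) Take a maximal subset of the support with mutual distances greater than $2h$. Its $h$-balls are disjoint, so it has at most $1/(c\phi)=o(T)$ points. Its $2h$-balls yield cells of diameter at most $4h$. The complement of the support is one further cell, of mass zero. ∎

### 5.3. Lemmas for the lower bounds

From now on the errors are Gaussian. Let $\Gamma_T$ be the covariance matrix of $(u_1,\dots,u_T)$, and put $\|v\|_\Gamma^2=v'\Gamma_T^{-1}v$. By A1, $\|v\|_\Gamma^2\le C\sum_t|v_t|^2$. Two Gaussian laws with covariance $\Gamma_T$ and mean difference $v$ have total variation distance $\Psi(\|v\|_\Gamma)$, where
$$\Psi(y)=2\Phi(y/2)-1.$$
The function $\Psi$ is increasing and concave on $[0,\infty)$.

Fix a finite sequence $w=(w_k)_{|k|\le r}$ in $\mathbb R^d$, extended by zero. Put
$$\widehat w(\omega)=\sum_kw_ke^{-\mathrm ik\omega},\qquad\mathcal I(w)=\frac1{2\pi}\int_{-\pi}^{\pi}\widehat w^*F^{-1}\widehat w\,d\omega,\qquad S_t=\sum_{0<|k|\le r}w_k(K_{t-k}-\mathbb EK_1).$$

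**Lemma 4.** *Assume A3, and let the $K_t$, $t\in\mathbb Z$, be i.i.d. Then $v^0=(K_tw_0+S_t)_{1\le t\le T}$ satisfies*
$$\mathbb E\|v^0\|_\Gamma\le(T\mathbb EK_1^2)^{1/2}\big(\mathcal I(w)^{1/2}+o(1)\big).$$

*Proof.* For $y=(y_1,\dots,y_T)$ we have $y'\Gamma_Ty=\frac1{2\pi}\int\widehat y^*F\widehat y\,d\omega$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big(\sum_ty_t'w_{t-i}\Big)^2\le\mathcal I(w)\,y'\Gamma_Ty.$$
Hence $\|(w_{t-i})_{1\le t\le T}\|_\Gamma^2\le\mathcal I(w)$ for every $i$. By independence, $\bar v_t=\sum_{i=1-r}^{T+r}w_{t-i}(K_i-\mathbb EK_1)$ satisfies
$$\mathbb E\|\bar v\|_\Gamma^2\le(T+2r)\,\mathbb EK_1^2\,\mathcal I(w).$$
Finally $v_t^0-\bar v_t=w_0\mathbb EK_1$, so $\|v^0-\bar v\|_\Gamma^2=O(n\phi)$. ∎

The next lemma shows that, under Gaussian noise, biasing a small random sign is almost the same as shifting it. By Hellinger distance we mean the $L^2$ distance between square roots of densities.

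**Lemma 5.** *For $y\in\mathbb R^d$ with $\sum_i|y_i|\le1/2$, let $\chi^y$ take each value $\chi\in\{-1,1\}^d$ with probability $2^{-d}(1+y'\chi)$. Let $\epsilon\sim\mathcal N_d(0,I)$ be independent of these signs. For every $a\ge0$, the Hellinger distance between the laws of $a\chi^y+\epsilon$ and $a(\chi^0+y)+\epsilon$ is at most $C_da^2|y|$.*

*Proof.* For $\theta\in[0,1]$, the vector $Z_\theta=a\chi^{\theta y}+\epsilon$ has density $f_\theta=f_0(1+\theta Q)$, where $Q(z)=\sum_iy_i\tanh(az_i)$ and $|Q|\le1/2$. Also,
$$\nabla\log f_\theta(z)=-z+a\,\mathbb E[\chi^{\theta y}\mid Z_\theta=z].$$
The path $\theta\mapsto f_\theta(\cdot-a(1-\theta)y)$ joins the two laws. Its score at the point $z+a(1-\theta)y$ is
$$\frac{Q(z)}{1+\theta Q(z)}-ay'z+a^2y'\,\mathbb E[\chi^{\theta y}\mid Z_\theta=z].$$
If $a\le1$, the inequality $|\tanh t-t|\le t^2$ bounds the modulus of the score by $Ca^2|y|(1+|z|^2)$, and $\mathbb E|Z_\theta|^4\le C$. If $a>1$, the modulus is at most $C|y|(a^2+a|z|)$, and $\mathbb E|Z_\theta|^2\le Ca^2$. In both cases the score has $L^2$ norm at most $Ca^2|y|$. The Hellinger distance is at most half the integral of this norm over $\theta$. ∎

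Let $\eta\in(0,1)$, and consider marginal laws $\mu=\mu_T$ that satisfy A3 and $\mu(B)=\phi_T$. We say that they have *property $\mathrm S(\eta)$* if, for some constant $\ell$ and all large $T$, the following objects exist.

- Disjoint Borel sets $E_1,\dots,E_J\subset\mathcal C\setminus B$ with $\mu(E_j)\le\eta/T$.
- Functions $\psi_j:\mathcal C\to[-1,1]$ that are $(\ell/\varepsilon_T)$-Lipschitz, vanish off $E_j$ and have $\int\psi_j\,d\mu=0$. Their sum $\psi$ satisfies $\mu\{|\psi|=1\}\ge1-\eta$.
- An $(\ell/\varepsilon_T)$-Lipschitz function $K^\circ:\mathcal C\to[0,1]$ equal to $K(\rho(x,\cdot)/h)$ $\mu$-almost everywhere.

**Lemma 6.** *Assume $\mathrm S(\eta)$, $\varepsilon_T\to0$ and $\liminf R_T>0$. There is $\tau_*\in(0,\infty]$, infinite if $R_T\to\infty$, with the following property. For each $\tau\in[0,\tau_*)$ and all large $T$, there is a mixture $\mathbb Q_\tau$ of models in $\mathcal P_T$, all with marginal $\mu$ and with $\sqrt\nu\,m_h(x)=\tau w_0$. For $\tau_1,\tau_2\in[0,\tau_*)$, these mixtures satisfy*
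$$\limsup_T\mathrm{TV}(\mathbb Q_{\tau_1},\mathbb Q_{\tau_2})\le\Psi\Big(|\tau_1-\tau_2|\big(\mathcal I(w)^{1/2}+C_w\eta^{1/2}\big)\Big).\tag{9}$$
*The constant $C_w$ depends only on $w$, $d$ and the error law. The same statement holds along subsequences of $T$.*

*Proof.* **Step 1: the models.** Put
$$a=c\,\varepsilon_T^\beta,\qquad b=c\,\varepsilon_T^\gamma,\qquad\vartheta=\tau(T\mathbb EK_1^2)^{-1/2},\qquad\kappa=\frac{\vartheta}{ab},$$
where $c\in(0,1)$ is a small constant depending on $w,d,\ell,L$. Since $\kappa\le\tau/(c_Kc^2R_T^{1/2})$, we have $\kappa\le1/(2d)$ eventually whenever
$$\tau<\tau_*:=\frac{c_Kc^2}{2d}\liminf R_T^{1/2}.$$

For $\lambda=(\lambda_1,\dots,\lambda_J)$ with $\lambda_j\in\{-1,1\}^d$, put $\psi_\lambda=\sum_j\lambda_j\psi_j$. As the $E_j$ are disjoint,
$$|\psi_\lambda(y)-\psi_\lambda(z)|+|K^\circ(y)-K^\circ(z)|\le C\min\big(1,\rho(y,z)/\varepsilon_T\big).\tag{10}$$

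Let $(X_t^0)_{t\in\mathbb Z}$ be i.i.d. with law $\mu$, and compute $K_t$ and $S_t$ from this sequence. Then $\mathbb ES_t=0$, $\mathbb E|S_t|^2\le C_w\phi$ and $|S_t|\le\sum_k|w_k|$. Take $c$ so small that
$$b\sqrt d\sum_k|w_k|\le\min(1/2,L-1).$$
Given $X^0$, generate the $X_t$ independently as follows. If $X_t^0\in B$, put $X_t=X_t^0$. Otherwise draw $X_t$ from the density $1+bS_t'\psi_\lambda$ with respect to $\mu(\cdot\mid\mathcal C\setminus B)$. The process $X$ is strictly stationary and has the same kernel weights as $X^0$.

For a second array of signs $\chi$, take
$$m=\vartheta K^\circ w_0+a\psi_\chi.$$
Since $\psi_\chi=0$ on $B$, we have $m_h(x)=\vartheta w_0\mathbb EK_1^2/\mathbb EK_1$. Hence $\sqrt\nu\,m_h(x)=\tau w_0$.

**Step 2: the models belong to $\mathcal P_T$.** As $\vartheta\le a$ and $\beta\le1$, inequality (10) gives A2 for small $c$.

Given $(X_i^0)_{i\ne t}$, the variable $X_t$ has $\mu$-density $1+bS_t'\psi_\lambda\le\min(3/2,L)$. Since $\mathbb ES_t=0$, its marginal law is $\mu$. The same density bound gives $\mathbb P(X_i\in B,X_t\in E)\le L\phi\mu(E)$ for $i\ne t$.

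The process is $2r$-dependent. To bound the remaining mixing coefficients, generate $(X_t)_{t\le0}$ with the $K_i$, $i>0$, replaced by zero. Likewise generate $(X_t)_{t>0}$ with the $K_i$, $i\le0$, replaced by zero. The two modified halves are independent. They can be coupled to agree with $X$ unless $X_i^0\in B$ for some $-r<i\le r$. So all mixing coefficients are at most $6r\phi$, which is eventually below $\alpha(2r)$. This proves A4.

Let $\mathcal K=\sigma(K_i:i\notin[1,T])$. Given $\mathcal K$, the density of $(X_1,\dots,X_T)$ with respect to $\mu^{\otimes T}$ is
$$\prod_{t=1}^T\big(1+bS_t'\psi_\lambda(x_t)\big),\tag{11}$$
where we may use $K_i=K^\circ(x_i)$ for $1\le i\le T$. A coordinate $x_t$ enters at most $2r+1$ factors, and each factor lies in $[1/2,3/2]$. By (10), moving $x_t$ from $z$ to $y$ changes each of them by at most $Cc\rho(y,z)^\gamma$. For small $c$, the inequality in A5 therefore holds conditionally on $\mathcal K$. It is preserved when $\mathcal K$ is averaged out.

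**Step 3: the prior and the posterior.** Let the pairs $(\lambda_j,\chi_j)$ be independent over $j$, with probabilities $4^{-d}(1+\kappa\lambda_j'\chi_j)$. This defines $\mathbb Q_\tau$. We add $\mathcal K$ to the observations, which can only increase total variation distances. Put $\mathcal X=\sigma(X_1,\dots,X_T)\vee\mathcal K$. Since $\lambda$ is uniform, the law on $\mathcal X$ does not depend on $\tau$.

Let $I_j=\{1\le t\le T:X_t\in E_j\}$ and $\bar\lambda_j=\mathbb E[\lambda_j\mid\mathcal X]$. As a function of $\lambda$, the density (11) factorizes over $j$. Given $\mathcal X$, the $\chi_j$ are therefore independent, with probabilities $2^{-d}(1+\kappa\bar\lambda_j'\chi_j)$. Moreover,
$$\bar\lambda_j=b\psi(X_t)S_t\ \text{ if }I_j=\{t\},\qquad\text{and always}\qquad|\bar\lambda_j|\le2db\sum_{t\in I_j}|S_t|.\tag{12}$$
The equality is a direct computation. For the inequality, note that the posterior law of $\lambda_j$ dominates the uniform law multiplied by $1-2b\sqrt d\sum_{t\in I_j}|S_t|$.

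Put $M_t=|I_j|$ if $t\in I_j$, and $M_t=0$ if $t$ lies in no $I_j$. Given $X^0$ and $\lambda$, the covariates are independent, and each falls in a given $E_j$ with probability at most $2\eta/T$. Given also $X_t$, the variable $(M_t-1)_+$ is thus stochastically dominated by a binomial variable of mean $2\eta$. Hence $\mathbb E[M_t^3\mathbf 1\{M_t\ge2\}\mid X^0]\le C\eta$. The density bound in Step 2 gives $\mathbb P(|\psi(X_t)|\ne1\mid S_t)\le3\eta/2$. Consequently,
$$\mathbb E\sum_t|S_t|^2\Big(M_t^3\mathbf 1\{M_t\ge2\}+\mathbf 1\{|\psi(X_t)|\ne1\}\Big)\le C_w\eta n.\tag{13}$$

**Step 4: replacing biased signs by a shift.** Define $\mathbb Q_\tau^*$ by keeping the law on $\mathcal X$ and replacing each $\chi_j$ in the responses by $\chi_j^0+\kappa\bar\lambda_j$. Here the $\chi_j^0$ are uniform and independent of everything else.

By A1 we may write $u_t=\sigma\epsilon_t+u_t^*$, with $\sigma>0$ fixed, $\epsilon_t$ i.i.d. $\mathcal N_d(0,I)$, and $u^*$ an independent Gaussian process. Given $\mathcal X$, an orthogonal transformation turns $(a\psi(X_t)\chi_j+\sigma\epsilon_t)_{t\in I_j}$ into $\sigma(a_j\chi_j+\epsilon)$ together with independent pure noise, where $a_j^2\le a^2|I_j|/\sigma^2$.

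Squared Hellinger distance is subadditive over independent components. It does not increase when $u_t^*+\vartheta K_tw_0$ is added. By Lemma 5 and (12), the conditional squared Hellinger distance between $\mathbb Q_\tau$ and $\mathbb Q_\tau^*$ is thus at most
$$C\sum_ja_j^4\kappa^2|\bar\lambda_j|^2\le Ca^2\vartheta^2\sum_tM_t^3|S_t|^2.$$
By (13) and $\mathbb E|S_t|^2\le C_w\phi$, its expectation is $O(a^2\vartheta^2n)=O(a^2)$, which tends to zero. Hence $\mathrm{TV}(\mathbb Q_\tau,\mathbb Q_\tau^*)\to0$.

**Step 5: the Gaussian shift.** Under $\mathbb Q_\tau^*$,
$$Y_t=\vartheta v_t+a\psi_{\chi^0}(X_t)+u_t,\qquad v_t=K_tw_0+b^{-1}\sum_j\psi_j(X_t)\bar\lambda_j.$$
The vector $v$ is $\mathcal X$-measurable and does not depend on $\tau$. Revealing $\chi^0$ and applying Jensen's inequality gives
$$\mathrm{TV}(\mathbb Q_{\tau_1}^*,\mathbb Q_{\tau_2}^*)\le\Psi\big(|\tau_1-\tau_2|(T\mathbb EK_1^2)^{-1/2}\,\mathbb E\|v\|_\Gamma\big).$$
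If $M_t\le1$, then (12) gives $v_t-v_t^0=(\psi(X_t)^2-1)S_t$. If $|I_j|\ge2$, it gives
$$\sum_{t\in I_j}|v_t-v_t^0|^2\le C_d|I_j|^2\sum_{t\in I_j}|S_t|^2.$$
By (13), $\mathbb E\|v-v^0\|_\Gamma^2\le C_w\eta n$. As $n\le T\mathbb EK_1^2/c_K^2$, Lemma 4 yields (9), with the fixed constant $c_K$ absorbed into $C_w$. ∎

### 5.4. Proof of Theorem 2

*Attainability.* Theorem 1 shows that $\widehat m(x)$ attains $\Gamma(0)$.

Suppose $R_T\to0$. For fixed $M$, A6 supplies more than $T$ points at mutual distances at least $c_{M+1}\varepsilon_{\lceil T/M\rceil}$. Hence $\varepsilon_T\ge c_{M+1}\varepsilon_{\lceil T/M\rceil}$. Letting $M$ diverge slowly, we obtain $N\to\infty$ with $N/T\to0$ and $n\varepsilon_N^{2(\beta+\gamma)}\to0$. Choose at most $N$ Borel cells of diameter at most $2\varepsilon_N$. Uniformly over $\mathcal P_T$,
$$\delta\le C\big(\phi^{1/2}+(N/T)^{1/4}+\varepsilon_N^\beta+\sqrt n\,\varepsilon_N^{\beta+\gamma}\big)\to0.$$
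One sequence $q$ is therefore admissible for the whole class, and Theorem 1 applies. Gaussianity has not been used.

*A two-point inequality.* Let $\check m$ attain $V$, and fix $z\ne0$. Convergence along every sequence of models is uniform convergence over $\mathcal P_T$, so it also holds under mixtures. Suppose that $\mathbb Q_0$ and $\mathbb Q_\tau$ mix models with a common marginal, and that $\sqrt\nu\,m_h(x)$ equals $0$ and $\tau w_0$ respectively, with $\tau z'w_0>0$. Under these mixtures, $\sqrt\nu\,z'\check m$ has normal limits with variance $z'Vz$ and means $0$ and $\tau z'w_0$. Testing at the midpoint gives
$$\liminf\mathrm{TV}(\mathbb Q_0,\mathbb Q_\tau)\ge\Psi\big(\tau z'w_0/\sqrt{z'Vz}\big),\tag{14}$$
where the right side is $1$ if $z'Vz=0$.

*Lower bound in (i).* Take i.i.d. covariates with mass $\phi$ at $x$ and the remaining mass at a point outside $B(x,r_0)$. Put
$$K^\circ=K(0)\big(1-\rho(x,\cdot)/r_0\big)_+,\qquad w_0=\Sigma_*z,\qquad m=\tau(T\mathbb EK_1^2)^{-1/2}K^\circ w_0.$$
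For $\tau\in\{0,1\}$, these models eventually lie in $\mathcal P_T$. With $r=0$ we have $\mathcal I(w)=z'\Sigma_*z$. By Lemma 4 and Jensen's inequality, their total variation distance is at most $\Psi(\sqrt{z'\Sigma_*z})+o(1)$. Then (14) gives $z'Vz\ge z'\Sigma_*z$.

*Property $\mathrm S(\eta)$.* By A6, choose points $y_1,\dots,y_{2J}$ outside $B(x,r_0)$, with $J=\lceil1/\eta\rceil T$ and mutual distances at least $2r_T$. Here $r_T$ is a fixed positive multiple of $\varepsilon_T$. Let $\mu$ put mass $\phi$ at $x$ and spread the rest equally over these points. Take $K^\circ$ as above, and
$$\psi_j=\big(1-\rho(\cdot,y_{2j})/r_T\big)_+-\big(1-\rho(\cdot,y_{2j-1})/r_T\big)_+,\qquad E_j=\{\psi_j\ne0\}.$$
For large $T$, these objects meet all the requirements of $\mathrm S(\eta)$.

*Lower bound in (ii).* Pass to a subsequence on which $R_T$ is bounded away from zero. Take $w_k=\Gamma(k)z$ for $|k|\le r$, and put $\sigma_z^2=z'\Gamma(0)z=z'w_0$. As $r\to\infty$, $\widehat w\to Fz$ in $L^2$, so $\mathcal I(w)\to\sigma_z^2$. For any $\tau\in(0,\tau_*)$, comparing (9) with (14) gives
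$$\frac{\sigma_z^2}{\sqrt{z'Vz}}\le\mathcal I(w)^{1/2}+C_w\eta^{1/2}.$$
Let $\eta\to0$, and then $r\to\infty$. We obtain $z'Vz\ge z'\Gamma(0)z$.

*Proof of (iii).* Use the same $w$. Now $\tau_*=\infty$. Fix $\bar y>y$ and an integer $M$. Put
$$\tau_i=2i\bar y/\sigma_z^2,\qquad\mathcal E_i=\{\sqrt\nu\,z'\check m\le(2i+1)\bar y\}.$$
In every model mixed in $\mathbb Q_{\tau_i}$, the event in (iii) is contained in $\mathcal E_i\setminus\mathcal E_{i-1}$. Regrouping terms gives
$$\sum_{i=0}^M\mathbb Q_{\tau_i}(\mathcal E_i\setminus\mathcal E_{i-1})\le1+\sum_{i=0}^{M-1}\mathrm{TV}(\mathbb Q_{\tau_i},\mathbb Q_{\tau_{i+1}}).$$
By (9), the left side of (iii) is at most
$$\frac1{M+1}+\Psi\Big(\frac{2\bar y}{\sigma_z^2}\big(\mathcal I(w)^{1/2}+C_w\eta^{1/2}\big)\Big).$$
Let $M\to\infty$, $\eta\to0$, $r\to\infty$ and $\bar y\downarrow y$, in this order. The limit is $2\Phi(y/\sigma_z)-1$. ∎

*Verification of A6 for convex sets.* Let $\mathcal C$ be compact and convex, with more than one point, and rescale it to have diameter one. Then $0<\varepsilon_N\to0$. It contains $N$ points at mutual distances at least $\varepsilon_N/3$. Otherwise a maximal such family would give a cover by at most $N$ sets of diameter at most $2\varepsilon_N/3$.

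Each of these points is the end of a segment in $\mathcal C$ of length $\varepsilon_N/9$. Placing $M$ equally spaced points on each segment gives $MN$ points at mutual distances at least $\varepsilon_N/(9M)$. A homothety with a fixed small ratio, centred at a point of $\mathcal C$ other than $x$, moves all of them outside a fixed ball about $x$.

### 5.5. Proof of Theorem 3

It suffices to check A6, which gives attainability, and property $\mathrm S(\eta)$ for the given $\mu$ and every $\eta$. The proofs of (ii) and (iii) then apply unchanged.

(a) The cube is convex, and $\varepsilon_T\asymp T^{-1/p}$. Since $Th^p\to\infty$, we may take $K^\circ=K(\rho(x,\cdot)/h)$. Divide the cube into subcubes of side $1/\lceil(T/\eta)^{1/p}\rceil$. Let the $E_j$ be the interiors of those that do not meet $B$. Their total volume tends to one.

Choose a Lipschitz function from the unit cube to $[-1,1]$ that vanishes on the boundary, is odd about the centre, and has modulus one on a set of volume at least $1-\eta/2$. Its rescaled copies serve as the $\psi_j$.

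(b) Two curves whose bits first differ at index $i$ are at distance $i^{-s}$. Hence $\varepsilon_T=(1+\lfloor\log_2T\rfloor)^{-s}$. Assumption A6 follows by using curves whose first bit differs from that of $x$.

Put $k=\lceil\log_2(T/\eta)\rceil$. Since $T\phi\to\infty$, membership of $B$ is eventually determined by fewer than $k$ bits. Let the $E_j$ be the sets outside $B$ obtained by fixing the first $k$ bits. Take $\psi_j=(2b_{k+1}-1)\mathbf 1_{E_j}$ and $K^\circ=\mathbf 1_B$. These functions depend only on the first $k+1$ bits, so they are Lipschitz with constant $2(k+1)^s=O(1/\varepsilon_T)$. Property $\mathrm S(\eta)$ follows. ∎
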